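# Wide Deep Equilibrium Models as Shallow Gaussian Networks: A Phase Transition at $n^{1/3}$ Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluate a random network of width $n$ on $N$ inputs, and apply Gram–Schmidt to the pre-activation vectors of its last hidden layer. If that layer has its own Gaussian weights, the resulting frame is exactly Haar distributed, whatever the width, depth and kernel. A deep equilibrium model (DEQ) also has a Gaussian process limit, but it reuses one weight matrix infinitely often. We ask for how many inputs its frame remains Haar. For every contractive DEQ with rotation-invariant weights and every set of inputs, we prove that the total variation distance to the Haar law is $O(\sqrt{N^3/n})$. Hence, for $N\ll n^{1/3}$, the whole hidden layer coincides with high probability with that of a one-hidden-layer Gaussian network evaluated at suitable points. The exponent is sharp. For smooth odd activations and orthogonal inputs with $N^3/n\to c$, the distance converges to $\operatorname{erf}(\kappa\sqrt{c/24})$, where $\kappa$ is explicit and is positive for tanh. We also identify the asymptotically optimal test for weight sharing based on the frame.

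## 1 Introduction

The correspondence between wide neural networks and Gaussian processes (NNGP) rests on a fact that holds at every width. Given the earlier layers, the neurons of a freshly drawn Gaussian layer are independent Gaussian processes with a common kernel [17, 20]. Infinite width is needed only to make this kernel deterministic. In particular, each new input contributes an *innovation*, the part of its pre-activation vector orthogonal to the earlier ones, and this innovation points in a uniformly random direction.

A deep equilibrium model [3] has no freshly drawn hidden layer. Its hidden state is a fixed point, and so depends on the matrix that multiplies it. Gao, Huo, Liu and Gao [13] proved that a contractive DEQ nevertheless converges to a Gaussian process. They also noted that the limiting kernel does not record whether the weights are shared. Their theorem concerns finitely many outputs at finitely many inputs. It does not say whether the hidden layer as a whole resembles a Gaussian layer, or on how large a data set.

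This paper answers that question for the innovation directions, whose law in an unshared network does not depend on the kernel. They are jointly uniform, up to a vanishing error in total variation, for any $o(n^{1/3})$ inputs. For a tanh network on orthogonal inputs, their law becomes singular to the uniform law once $N\gg n^{1/3}$. We determine the transition between these regimes exactly.

## 2 Related Works

Kernel limits of DEQs were studied in [11, 13, 18]. Agarwala and Schoenholz [1] showed that sharing weights changes certain finite-width moments of linear DEQs. Quantitative Gaussian approximations are known for feedforward networks [10]. Fixed tensor programs, which allow weight sharing, satisfy a law of large numbers [25], Wasserstein bounds [2] and a central limit theorem [24].

Among results on entire vectors, the closest one we know is that of Reeves [22]. He couples the iterates of a general first-order method to a conditionally Gaussian process, with an error in Euclidean norm that does not grow with the dimension. His general bound grows exponentially with the number of matrix–vector products. Here each input requires infinitely many products, the number of inputs is a power of the width, and the coupling is an equality. We know of no earlier total variation result for the hidden layer of a DEQ on a growing set of inputs.

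Our tools have well-known sources. Successive conditioning of a random matrix is due to Bolthausen [5] and is also used in [13, 25]. Conditioning on a fixed point introduces a Jacobian, as in Kac–Rice counts of equilibria [12, 23]. We control products of these Jacobians by loop equations on the orthogonal group [7]. Their fluctuations are handled by Yano's formula [26], a spherical counterpart of the second-order Stein identity [4]. The form of our answer resembles the transition between Wishart and Wigner matrices [6, 15], whose error-function profile was found by Rácz and Richey [21]. That transition concerns the Gram matrix of a Gaussian sample. The frame of such a sample is always exactly Haar.

## 3 Preliminary and Overview of Results

We use the model of [13], with $W$ and $U$ transposed:
$$
u^*(x)=W\phi(u^*(x))+Ux,\qquad f(x)=V^T\phi(u^*(x)).
$$
The activation $\phi$ is $1$-Lipschitz and acts entrywise. The *Gaussian initialization* has independent entries
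$$
W_{ij}\sim\mathcal N(0,\sigma_w^2/n),\qquad U_{ij}\sim\mathcal N(0,\sigma_u^2/n_{in}).
$$
We write $\|\cdot\|$ for the Euclidean and operator norms.

**Definition 3.1.** Let $0<\gamma<1$. The weights are **admissible** if $\|W\|\le\gamma$ almost surely and $(OW,OU)$ has the law of $(W,U)$ for every orthogonal matrix $O$.

Admissible weights give a unique equilibrium. For the Gaussian initialization we assume $\sigma_w<1/2$, which includes the range $2\sqrt2\sigma_w<1$ of [13]. We fix $\gamma\in(2\sigma_w,1)$ and condition on $\|W\|\le\gamma$. This event has probability exponentially close to one [8], and the conditioned weights are admissible.

**Definition 3.2.** Let $N\le n$ and $\mathbf u=[u^*(x_1),\dots,u^*(x_N)]$. An **innovation frame** is a matrix $\Theta=[\theta_1,\dots,\theta_N]$ with orthonormal columns such that $\mathbf u=\Theta R$, where $R$ is upper triangular with nonnegative diagonal.

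If $\mathbf u$ has full rank, the frame is unique and is given by Gram–Schmidt. Otherwise we allow a randomized choice. Let $\mathrm{Haar}_{n,N}$ be the uniform law on frames. Under this law, each $\theta_k$ is uniform among the unit vectors orthogonal to its predecessors.

A network that redraws Gaussian $W$ and $U$ at every layer has the same kernel recursion as the DEQ, and its frame has law $\mathrm{Haar}_{n,N}$. This suggests our first question.

> *Q1: Is the innovation frame of a wide DEQ close to Haar distributed?*

The answer is yes for polynomially many inputs, with no assumption on their geometry.

**Theorem 3.1** (Informal Version of Theorem 4.2). *If $N\ll n^{1/3}$, no test can distinguish the innovation frame from a Haar frame.*

Each equilibrium reveals information about the shared matrix, and this information biases the next equilibrium.

> *Q2: At how many inputs does this bias become visible, and what detects it?*

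**Theorem 3.2** (Informal Version of Theorem 4.4). *For tanh and orthogonal inputs, the distance to the Haar law rises from $0$ to $1$ along an explicit curve as $N^3/n$ goes from $0$ to $\infty$. A weighted sum of one function of the entries of $\Theta$ gives an asymptotically optimal test.*

## 4 Main Results

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\gamma$.

### 4.1 The Weights Given Earlier Equilibria

Admissible weights can be written as $(OW_0,OU_0)$, with $O$ Haar and independent of $(W_0,U_0)$. Given $(W_0,U_0)$, observing an equilibrium has two effects on $O$. It fixes the image of one vector, and it multiplies the density of $O$ by a determinant. After $k-1$ inputs there are $k-1$ such factors. Their product is far from constant, so it cannot be treated as a small perturbation. The following lemma computes its effect on the next innovation.

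Let $\mathcal E,\mathcal F$ be Euclidean spaces of dimension $m\ge4$, and let $O:\mathcal F\to\mathcal E$ be a Haar isometry. For linear maps $A_a:\mathcal E\to\mathcal F$ of norm at most $\gamma$, put
$$
\mathcal Z(A_1,\dots,A_k)=\mathbb E\prod_{a\le k}\det(I-OA_a).
$$
All these determinants are positive, and the empty product is $1$. For unit vectors $\beta\in\mathcal F$ and $\theta\in\mathcal E$, let $\mathbb E_{\beta,\theta}$ be the uniform average over isometries with $O\beta=\theta$.

**Lemma 4.1.** *Uniformly in $k$, $A_1,\dots,A_k$, $\beta$ and $\theta$,*
$$
\log\frac{\mathbb E_{\beta,\theta}\prod_{a\le k}\det(I-OA_a)}{(1-\beta^TA_k\theta)\,\mathcal Z(A_1,\dots,A_{k-1})}
=\sum_{a<k}\log\frac{1-\beta^TA_a\theta}{1-\frac1m\operatorname{tr}A_a^TA_k}+O\Big(\frac{k^2}{m}\Big).
$$

The proof is in Appendix B. In our application, the left side is the conditional log-density of $\theta_k$. In each term on the right, the numerator and denominator differ, up to $O(1/m)$, by $1/m$ times the divergence of a vector field on the sphere. Each term is therefore almost centered and has size at most of order $n^{-1/2}$. The $k$-th input contributes variance $O(k^2/n)$, and summing over $k$ gives $N^3/n$.

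### 4.2 $\Theta$ as a Haar Frame

**Theorem 4.2.** *For admissible weights, any $1$-Lipschitz $\phi$ and any inputs $x_1,\dots,x_N$, there is an innovation frame with*
$$
d_{TV}\big(\mathrm{Law}(\Theta),\mathrm{Haar}_{n,N}\big)\le C\sqrt{N^3/n}.
$$

The theorem is proved in Appendix C. It covers ReLU and orthogonal initialization. The inputs may be arbitrarily close to one another, and no lower bound on the least eigenvalue of the kernel is needed.

**Corollary 4.3.** *The DEQ can be coupled with a matrix $Z\in\mathbb R^{n\times N}$ of independent standard Gaussians so that, with probability at least $1-C\sqrt{N^3/n}$,*
$$
u^*(x_a)=Z\xi_a\quad\text{and}\quad f(x_a)=V^T\phi(Z\xi_a)\qquad\text{for all }a\le N,
$$
*where $[\xi_1,\dots,\xi_N]$ is upper triangular with nonnegative diagonal. If $\mathbf u$ has full rank almost surely, the largest probability attainable by such a coupling is exactly $1-d_{TV}(\mathrm{Law}(\Theta),\mathrm{Haar}_{n,N})$.*

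The proof is in Appendix D. The points $\xi_a$ are random and may depend on $Z$. Thus each input uses one new Gaussian vector, although its forward pass applies $W$ infinitely often.

### 4.3 The Transition at $N\asymp n^{1/3}$

We now use the Gaussian initialization and make the following assumption.

**Assumption A.** The activation $\phi$ is odd and $1$-Lipschitz, with a Lipschitz derivative. The inputs are pairwise orthogonal, and $\sigma_u^2\|x_a\|^2/n_{in}=q_0$ for a fixed $q_0>0$. The dimension $n_{in}\ge N$ may grow with $n$.

Given $W$, the map $u\mapsto u-W\phi(u)$ is a bi-Lipschitz bijection. Hence $\mathbf u$ has a density, and the frame is almost surely unique.

Let $z\sim\mathcal N(0,1)$. The limiting pre-activation variance $q$ solves
$$
q=q_0+\sigma_w^2\,\mathbb E\phi(\sqrt q z)^2 .
$$
The solution exists and is unique because $t\mapsto(q_0+\sigma_w^2\mathbb E\phi(tz)^2)^{1/2}$ is a contraction. From now on, $\mathbb E\phi^2$, $\mathbb E\phi'$ and $\mathbb E\phi'^2$ are evaluated at $\sqrt qz$. Set
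$$
\mu=\mathbb E\phi',\qquad \chi=\sigma_w^2\mu^2,\qquad
\kappa=\frac{\sigma_w^2|\mu|}{1-\chi}\Big(\mathbb E\phi'^2+\frac{\mathbb E\phi^2}{q}-2\mu^2\Big)^{1/2}.
$$
With $y_k=\sqrt{qn}\,\theta_k$, define
$$
T_n(\Theta)=\frac{\sigma_w^2\mu}{(1-\chi)n}\sum_{k=1}^N(k-1)\sum_{i=1}^n\Big(\phi'(y_{ki})-\frac{y_{ki}\,\phi(y_{ki})}{q}\Big).
$$

**Theorem 4.4.** *Let Assumption A hold, let $N^3/n\to c\in(0,\infty)$, and put $v=c\kappa^2/3$. Let $\bar p_n$ be the density of the innovation frame with respect to $\mathrm{Haar}_{n,N}$. Under the Haar law,*
$$
\log\bar p_n-\Big(T_n-\frac v2\Big)\to0\ \text{ in probability},\qquad T_n\Rightarrow\mathcal N(0,v).
$$
*Under the DEQ law, $T_n\Rightarrow\mathcal N(v,v)$. Moreover,*
$$
d_{TV}\big(\mathrm{Law}(\Theta),\mathrm{Haar}_{n,N}\big)\longrightarrow\operatorname{erf}\Big(\kappa\sqrt{c/24}\Big).
$$
*If instead $N^3/n\to\infty$ and $\kappa>0$, the distance tends to $1$.*

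The proof is in Appendix E. By Gaussian integration by parts, the expression under the square root in $\kappa$ equals
$$
\operatorname{Var}\phi'(\sqrt qz)+\mathbb E\big(\phi(\sqrt qz)/\sqrt q-\mu z\big)^2 .
$$
So $\kappa>0$ exactly when $\phi$ is nonlinear and $\mu\neq0$. This holds for tanh, the activation used in the experiments of [13]. In that case the test $T_n>v/2$ asymptotically minimizes the sum of the two error probabilities among tests based on $\Theta$. It needs no access to the realized weights. Since $\operatorname{erf}$ has a nonzero slope at the origin, the order of the bound in Theorem 4.2 cannot be improved.

## 5 Conclusion and Future Work

The innovations of a contractive DEQ are asymptotically those of a Gaussian layer for any $o(n^{1/3})$ inputs. At the scale $n^{1/3}$, weight sharing produces a bias that grows linearly with the position of the input in the list.

Our upper bound holds for all inputs and Lipschitz activations, while the exact profile is proved only under Assumption A. The profile for correlated inputs or for ReLU remains open, as does the case where $W$ is not a contraction. The lower bound concerns the ordered frame. Coarser observables, such as the span of the pre-activations, inherit the upper bound but may have a later transition.

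## A Useful Mathematical Results

In the first two lemmas, $\theta$ is uniform on the unit sphere of a Euclidean space $\mathcal E$ of dimension $m\ge3$, and $P$ is the projection onto $\mathcal E\cap\theta^\perp$. Derivatives of functions on the sphere are tangential. Linear maps between subspaces of $\mathbb R^n$ are extended by zero to $n\times n$ matrices.

**Lemma A.1** (Concentration [16]). *If $g$ is $K$-Lipschitz, then $\mathbb P(|g-\mathbb Eg|>t)\le2e^{-c_0mt^2/K^2}$ for an absolute constant $c_0>0$. Also $\mathbb Ee^{w^T\theta}\le e^{\|w\|^2/(2m)}$ for every vector $w$.*

For a $C^1$ map $Y$ from the sphere to $\mathcal E$, put
$$
\mathcal JY=P(\nabla Y)P-(\theta^TY)P,\qquad \delta Y=\operatorname{tr}\mathcal JY.
$$
These are the covariant derivative and the divergence of the tangent field $PY$.

**Lemma A.2** (Yano's formula [26]). *We have $\mathbb E\,\delta Y=0$ and*
$$
\mathbb E(\delta Y)^2=\mathbb E\big[\operatorname{tr}\big((\mathcal JY)^2\big)+(m-2)\|PY\|^2\big]
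\le2\,\mathbb E\|\nabla Y\|_F^2+2m\,\mathbb E\|Y\|^2 .
$$

The equality is Yano's identity with Ricci curvature $m-2$. The inequality follows from $\operatorname{tr}((\mathcal JY)^2)\le2\|\nabla Y\|_F^2+2m(\theta^TY)^2$.

Next, let $\theta_1,\dots,\theta_j$ and $\beta_1,\dots,\beta_j$ be orthonormal families in $\mathbb R^n$, with orthogonal complements $\mathcal E$ and $\mathcal F$. Put $L=\sum_{a\le j}\theta_a\beta_a^T$. For a $\gamma$-Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$ and $v\in\mathcal E$, let $w(v)$ be the unique solution of $w=v+L\Phi(w)$. The *reduction* of $\Phi$ is the map
$$
\widehat\Phi:\mathcal E\to\mathcal F,\qquad \widehat\Phi(v)=P_{\mathcal F}\Phi(w(v)).
$$
For a matrix $D$ with $\|D\|\le\gamma$, this gives $\widehat D=P_{\mathcal F}D(I-LD)^{-1}P_{\mathcal E}$.

**Lemma A.3** (Reduction).

1. *The map $\widehat\Phi$ is $\gamma$-Lipschitz, and $\widehat D-D$ has rank at most $3j$.*
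2. *If $\Phi$ is $C^1$, then $\nabla\widehat\Phi(v)$ is the reduction of the matrix $\nabla\Phi(w(v))$.*
3. *Let $O=L+O'$, where $O':\mathcal F\to\mathcal E$ is an isometry. The fixed point of $O\Phi$ is $w(v)$, where $v$ is the fixed point of $O'\widehat\Phi$. Also,*
$$
\det(I-OD)=\det(I-LD)\det(I_{\mathcal E}-O'\widehat D).
$$

*Proof.* Let $\Delta$ denote the difference of values at two points. Since $\|\Delta w\|^2=\|\Delta v\|^2+\|L\Delta\Phi\|^2$,
$$
\|\Delta\widehat\Phi\|^2=\|\Delta\Phi\|^2-\|L\Delta\Phi\|^2\le\gamma^2\|\Delta w\|^2-\|L\Delta\Phi\|^2\le\gamma^2\|\Delta v\|^2 .
$$
Each of $P_{\mathcal F}$, $(I-LD)^{-1}$ and $P_{\mathcal E}$ differs from $I$ by a matrix of rank at most $j$. This proves (1). Part (2) is implicit differentiation. For (3), project $u=O\Phi(u)$ onto $\mathcal E$ and $\mathcal E^\perp$, and use $I-OD=(I-O'D(I-LD)^{-1})(I-LD)$. ∎

**Lemma A.4** (Conditioning on a fixed point). *Let $\Psi:\mathcal E\to\mathcal F$ be $C^1$ and $\gamma$-Lipschitz, with $\Psi(0)\ne0$. For a unit vector $\theta\in\mathcal E$, define*
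$$
r=\|\Psi(r\theta)\|>0,\qquad\beta=\Psi(r\theta)/r,\qquad D=\nabla\Psi(r\theta).
$$

1. *The functions $r$ and $\beta$ of $\theta$ are well defined and $C^1$. We have $\|\nabla r\|\le Cr$, and $\nabla\beta-D$ has rank at most $2$ and norm at most $C$.*
2. *The fixed point of $O\Psi$ has direction $\theta$ if and only if $O\beta=\theta$. For a Haar isometry $O$ and measurable $g\ge0$,*
$$
\mathbb E\,g(O)=\int\mathbb E_{\beta,\theta}\Big[g(O)\,\frac{\det(I-OD)}{1-\beta^TD\theta}\Big]d\theta,
$$
*where $d\theta$ is the uniform probability measure.*

*Proof.* The map $r\mapsto\|\Psi(r\theta)\|$ is a contraction of $[0,\infty)$ that does not fix $0$. This gives the existence and uniqueness of $r$, and the equivalence in (2). Implicit differentiation gives
$$
\frac{\dot r}{r}=\frac{\beta^TD\dot\theta}{1-\beta^TD\theta},\qquad
\dot\beta=D\dot\theta+(D\theta-\beta)\frac{\dot r}{r},
$$
which proves (1).

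Now regard the direction $\theta$ of the fixed point as a function of $O$. Along $\dot O=\Xi O$, with $\Xi$ antisymmetric,
$$
\dot\theta=P(I-OD)^{-1}\Xi\theta .
$$
In the metric $\frac12\operatorname{tr}\Xi^T\Xi$, the map $\Xi\mapsto\Xi\theta$ is an isometry from the orthogonal complement of its kernel onto $\theta^\perp$. The normal Jacobian of $O\mapsto\theta$ is therefore the determinant of the compression of $(I-OD)^{-1}$ to $\theta^\perp$. By Cramer's rule it equals
$$
\frac{\theta^T(I-OD)\theta}{\det(I-OD)}=\frac{1-\beta^TD\theta}{\det(I-OD)}>0 .
$$
Every fibre $\{O:O\beta=\theta\}$ is an isometric copy of the group $\mathrm O(m-1)$. The coarea formula [9] now gives the identity up to a factor depending only on $m$. Taking $\Psi$ constant and $g=1$ shows that this factor is $1$. ∎

## B Proof of Lemma 4.1

Identify $\mathcal E$ and $\mathcal F$ with $\mathbb R^m$, and write $\tau=\frac1m\operatorname{tr}$. Let $\|\cdot\|_*$ be the nuclear norm.

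**Lemma B.1.** *For $m\ge2$ and matrices of norm at most $\gamma$,*
$$
\log\frac{\mathcal Z(A_1,\dots,A_k)}{\mathcal Z(A_1,\dots,A_{k-1})}=-\sum_{a<k}\log\big(1-\tau(A_a^TA_k)\big)+O(k^2/m), \tag{B.1}
$$
$$
\Big|\log\frac{\mathcal Z(A_1,\dots,A_k)}{\mathcal Z(B_1,\dots,B_k)}\Big|\le\frac{Ck}{m}\sum_{a\le k}\|A_a-B_a\|_* . \tag{B.2}
$$

*Proof.* Replace $A_k$ by $tA_k$, where $0<t\le1$. Let $\langle\cdot\rangle$ be expectation under the probability measure whose density with respect to Haar measure is proportional to the product of the $k$ determinants. Put
$$
R_a=(I-OA_a)^{-1}\ \ (a<k),\qquad R_k=(I-tOA_k)^{-1},\qquad S_a=R_a-I.
$$
These matrices are bounded, and $\|S_k\|\le Ct$. Also $\tau(R_a)\ge1/2$, since $\operatorname{Re}(1-\zeta)^{-1}\ge1/2$ for $|\zeta|<1$.

Let $\partial_{ij}$ be the derivative along $\dot O=\Xi O$, with $\Xi=e_ie_j^T-e_je_i^T$. Then $\partial_{ij}R_a=R_a\Xi S_a$. Invariance of Haar measure gives, for smooth $g$,
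$$
\langle\partial_{ij}g+\Omega_{ij}g\rangle=0,\qquad\Omega=\sum_{a\le k}(S_a-S_a^T),\qquad\|\Omega\|\le Ck. \tag{B.3}
$$
We will use the identity $\sum_{i,j}(X\Xi X')_{ij}=\operatorname{tr}X\operatorname{tr}X'-\operatorname{tr}(XX'^T)$.

**Loop equations in $L^2$.** For $a<k$, put $H=tOA_kA_a^TO^T$, so that $\partial_{ij}H=\Xi H-H\Xi$. For each matrix $F$ in the table, $\partial_{ij}F$ is a sum of at most four terms $X\Xi X'$. The second column records $\lambda=\sum\tau(X)\tau(X')$.

| $F$ | $\lambda$ |
|---|---|
| $S_k$ | $\tau(R_k)\tau(S_k)$ |
| $R_aS_k$, for $a\le k$ | $\tau(R_a)\tau(S_aS_k)+\tau(R_aR_k)\tau(S_k)$ |
| $HR_k$ | $\tau(R_k)\big(\tau(HR_k)-\tau(H)\big)$ |
| $R_a^TR_kH$ | $\tau(R_a^TR_k)\tau(R_kH)-\tau(R_a)\tau(S_kS_a^T)$ |

In each case $\|F\|\le Ct$ and $\|X\|\|X'\|\le Ct$. By the product rule, the matrix $(\partial_{ij}\lambda)_{ij}$ has operator norm at most $Ct/m$. Apply (B.3) to $g=\lambda F_{ij}$ and sum over $i,j$. This gives
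$$
m^2\langle\lambda^2\rangle\le Ctkm\langle|\lambda|\rangle+Ct^2,\qquad\text{hence}\qquad\langle\lambda^2\rangle^{1/2}\le Ctk/m .
$$
The same argument with $F=S_a$ gives $\langle\tau(S_a)^2\rangle^{1/2}\le Ck/m$ for every $a$.

Write $\approx$ for equality up to $O(tk/m)$ in $L^2$, and put $\chi_a=\tau(A_a^TA_k)$. The first three rows give
$$
\tau(S_k)\approx0,\qquad\tau(S_aS_k)\approx0,\qquad\tau(HR_k)\approx t\chi_a .
$$
The fourth row then gives $\big(1+\tau(S_kS_a^T)\big)t\chi_a\approx\tau(S_kS_a^T)$, that is,
$$
\tau(S_kS_a^T)\approx\frac{t\chi_a}{1-t\chi_a}\qquad(a<k).
$$

**Proof of (B.1).** Apply (B.3) to $g=(S_k)_{ij}$ and sum over $i,j$:
$$
(m-1)\langle\operatorname{tr}S_k\rangle=-\langle(\operatorname{tr}S_k)^2\rangle-\sum_{a<k}\langle\operatorname{tr}S_kS_a^T\rangle+\sum_{a\le k}\langle\operatorname{tr}S_kS_a\rangle .
$$
Inserting the estimates above,
$$
\frac{d}{dt}\log\mathcal Z(A_1,\dots,A_{k-1},tA_k)=-\frac{\langle\operatorname{tr}S_k\rangle}{t}=\sum_{a<k}\frac{\chi_a}{1-t\chi_a}+O(k^2/m).
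$$
Integration over $t\in(0,1]$ proves (B.1).

**Proof of (B.2).** Take $t=1$ and $F=R_aO$, so that $\partial_{ij}F=R_a\Xi F$. Apply (B.3) to $g=F_{jl}$ and sum over $j$:
$$
m\langle F\rangle=\big\langle\big(R_a^T+\Omega-(\operatorname{tr}S_a)I\big)F\big\rangle .
$$
Hence $\|\langle R_aO\rangle\|\le Ck/m$. The derivative of $\log\mathcal Z$ in the direction $\dot A_a$ is $-\operatorname{tr}(\langle R_aO\rangle\dot A_a)$. Integrating along the segment between the two tuples proves (B.2). ∎

*Proof of Lemma 4.1.* Choose coordinates with $\beta=e_1$. Let $K_\theta$ be the reflection exchanging $e_1$ and $\theta$, or the identity if they coincide. Under $\mathbb E_{\beta,\theta}$ we have $O=K_\theta\operatorname{diag}(1,O')$, with $O'$ Haar in dimension $m-1$. Write
$$
A_aK_\theta=\begin{pmatrix}s_a&v_a^T\\ w_a&B_a\end{pmatrix},\qquad s_a=\beta^TA_a\theta,\qquad A_a^\theta=B_a+\frac{w_av_a^T}{1-s_a}.
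$$
Taking a Schur complement gives $\det(I-OA_a)=(1-s_a)\det(I-O'A_a^\theta)$.

The matrix $A_a^\theta$ is the reduction of $A_aK_\theta$ for $L=e_1e_1^T$, so $\|A_a^\theta\|\le\gamma$. It differs by rank at most $2$ from the lower right block $A_a^\circ$ of $A_a$, which does not depend on $\theta$. By (B.2),
$$
\mathcal Z(A_1^\theta,\dots,A_{k-1}^\theta)=\mathcal Z(A_1^\circ,\dots,A_{k-1}^\circ)\,e^{O(k^2/m)}\qquad\text{for every }\theta. \tag{B.4}
$$
Multiply by $\prod_{a<k}(1-s_a)$ and average over $\theta$, keeping $\beta$ fixed. The left side becomes $\mathcal Z(A_1,\dots,A_{k-1})$. Each $s_a$ is centered with variance at most $1/m$, so Jensen's inequality and Lemma A.1 give
$$
e^{-Ck/m}\le\int\prod_{a<k}(1-s_a)\,d\theta\le\int e^{-\sum_{a<k}s_a}\,d\theta\le e^{k^2/(2m)} .
$$
Consequently, (B.4) also holds with $\mathcal Z(A_1,\dots,A_{k-1})$ on the right. The ratio in Lemma 4.1 therefore equals
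$$
\prod_{a<k}(1-s_a)\cdot\frac{\mathcal Z(A_1^\theta,\dots,A_k^\theta)}{\mathcal Z(A_1^\theta,\dots,A_{k-1}^\theta)}\cdot e^{O(k^2/m)} .
$$
Apply (B.1) in dimension $m-1$. The normalized trace of $(A_a^\theta)^TA_k^\theta$ is $\tau(A_a^TA_k)+O(1/m)$, which completes the proof. ∎

## C Proof of Theorem 4.2

By increasing $C$, we may assume $n\ge8$ and $N^3\le n$.

### C.1 The density of the frame

Let $\Phi_1,\dots,\Phi_N$ be deterministic, $C^1$, $\gamma$-Lipschitz maps of $\mathbb R^n$. Given any frame $\Theta$, we construct objects recursively.

At step $k$, let $L,\mathcal E,\mathcal F$ and the reductions be those determined by $(\theta_a,\beta_a)_{a<k}$. Put $m=n-k+1\ge n/2$. Apply Lemma A.4 to $\Psi=\widehat\Phi_k$ at $\theta_k$ to obtain $r_k$ and $\beta_k$. With $w$ the map associated with $\Phi_k$, set
$$
u_k=w(r_k\theta_k),\qquad D_k=\nabla\Phi_k(u_k),\qquad A_{ak}=\widehat D_a\quad(a\le k).
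$$
For $a<k$, the matrix $A_{ak}$ depends only on $(\theta_j,\Phi_j)_{j<k}$. By Lemma A.3, $A_{kk}=\nabla\widehat\Phi_k(r_k\theta_k)$.

Call the maps *nondegenerate* if $\widehat\Phi_k(0)\neq0$ at every step, for Haar-almost every frame. Maps of the form $\Phi_k=\Phi+b_k$ are nondegenerate for almost every $(b_1,\dots,b_N)$. Indeed, $\widehat\Phi_k(0)=0$ forces $b_k=L^Tw-\Phi(w)$ for some $w\in\mathcal E^\perp$. This confines $b_k$ to a Lipschitz image of a space of dimension $k-1<n$, and Fubini's theorem applies.

Suppose the maps are nondegenerate. Let $O$ be Haar, and let $\Theta$ be the Gram–Schmidt frame of the fixed points of $O\Phi_1,\dots,O\Phi_N$. We claim that, given $\theta_1,\dots,\theta_{k-1}$, the matrix $O$ has density proportional to
$$
\prod_{a<k}\det(I-OD_a)
$$
with respect to the uniform law on $\{O:O\beta_a=\theta_a\text{ for all }a<k\}$.

This is clear for $k=1$. Assume it for $k$ and write $O=L+O'$. By Lemma A.3, the density of $O'$ is proportional to $\prod_{a<k}\det(I-O'A_{ak})$, and $\theta_k$ is the direction of the fixed point of $O'\widehat\Phi_k$. Lemma A.4(2), followed by Lemma A.3(3), gives the claim for $k+1$. It also gives the conditional density of $\theta_k$:
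$$
\pi_k=\frac{\mathbb E_{\beta_k,\theta_k}\prod_{a\le k}\det(I-O'A_{ak})}{(1-\beta_k^TA_{kk}\theta_k)\,\mathcal Z(A_{1k},\dots,A_{k-1,k})}.
$$
Thus $\Theta$ has density $p=\prod_k\pi_k$ with respect to $\mathrm{Haar}_{n,N}$. By Lemma 4.1,
$$
\ell_k:=\log\pi_k=\sum_{a<k}\log\frac{1-s_{ak}}{1-t_{ak}}+O(k^2/n), \tag{C.1}
$$
where $s_{ak}=\beta_k^TA_{ak}\theta_k$ and $t_{ak}=\frac1m\operatorname{tr}A_{ak}^TA_{kk}$. Both lie in $[-\gamma,\gamma]$.

### C.2 Moments of the log-density

Now let $\Theta$ be Haar, and let $\mathbb E_k$ integrate $\theta_k$ given its predecessors. Lemma A.4(1) gives
$$
\delta(A_{ak}^T\beta_k)=m(t_{ak}-s_{ak})+O(1). \tag{C.2}
$$
The field $A_{ak}^T\beta_k$ and its derivative are bounded in norm, so Lemma A.2 yields
$$
|\mathbb E_k(t_{ak}-s_{ak})|\le C/n,\qquad\mathbb E_k(t_{ak}-s_{ak})^2\le C/n. \tag{C.3}
$$
Put $\bar s_{ak}=\mathbb E_ks_{ak}$. The function $s_{ak}$ is $C$-Lipschitz in $\theta_k$, so its conditional variance is at most $C/n$. Taylor's formula gives
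$$
\log\frac{1-s_{ak}}{1-t_{ak}}=\frac{t_{ak}-s_{ak}}{1-\bar s_{ak}}+O\big((s_{ak}-\bar s_{ak})^2+(t_{ak}-\bar s_{ak})^2\big). \tag{C.4}
$$
This logarithm therefore has conditional mean $O(1/n)$. It is also bounded by $C|t_{ak}-s_{ak}|$. Since $k^2\le n$, we conclude that
$$
|\mathbb E_k\ell_k|\le Ck^2/n,\qquad\mathbb E_k\ell_k^2\le Ck^2/n. \tag{C.5}
$$
The variables $\ell_k-\mathbb E_k\ell_k$ are martingale differences. Hence
$$
d_{TV}=\mathbb E(1-p)_+\le\mathbb E|\log p|\le C\sqrt{N^3/n}+CN^3/n\le C\sqrt{N^3/n}. \tag{C.6}
$$

### C.3 Application to the DEQ

Realize the weights as $(OW_0,OU_0)$, where $(W_0,U_0)$ is a copy of $(W,U)$ and $O$ is an independent Haar matrix. Let $\phi_\varepsilon$ be smooth $1$-Lipschitz functions converging uniformly to $\phi$ as $\varepsilon\to0$. Let $\zeta_k$ be independent standard Gaussian vectors, and put
$$
\Phi_k^\varepsilon(u)=W_0\phi_\varepsilon(u)+U_0x_k+\varepsilon\zeta_k .
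$$
These maps are almost surely nondegenerate. Conditioning on them shows that the frame $\Theta^\varepsilon$ of the fixed points $\mathbf u^\varepsilon$ of the maps $O\Phi_k^\varepsilon$ satisfies (C.6).

By contraction, $\mathbf u^\varepsilon\to\mathbf u$. The set of frames is compact, so $(OW_0,OU_0,\mathbf u^\varepsilon,\Theta^\varepsilon)$ converges in law along a subsequence. The relation in Definition 3.2 is closed, so the limit provides an innovation frame of the DEQ. Total variation distance is lower semicontinuous under weak convergence, so this frame satisfies (C.6). ∎

## D Proof of Corollary 4.3

Couple $\Theta$ with a Haar frame $\Theta'$ so that they agree with probability $1-d_{TV}$. Let $R'$ be an independent copy of the triangular factor in the QR decomposition of a standard Gaussian $n\times N$ matrix. Then $Z=\Theta'R'$ is standard Gaussian. On the event $\Theta=\Theta'$ we have $\mathbf u=Z(R'^{-1}R)$, and $R'^{-1}R$ is upper triangular with nonnegative diagonal.

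Conversely, suppose $\mathbf u$ has full rank and has the stated form. Then $\mathbf u$ and $Z$ have the same Gram–Schmidt frame. The frame of $Z$ is Haar, so this event has probability at most $1-d_{TV}$. ∎

## E Proof of Theorem 4.4

Write $\sigma=\sigma_w$. Constants may now also depend on $\phi$, $\sigma$, $q_0$ and $c$.

The vectors $b_k=U_0x_k$ are independent $\mathcal N(0,q_0I)$. We condition on $\|b_k\|^2\le2q_0n$ for all $k$, which changes the law of the frame by $o(1)$ in total variation. The $b_k$ remain independent and centered, with covariance at most $q_0I$. The maps
$$
\Phi_k(u)=W_0\phi(u)+b_k
$$
are almost surely nondegenerate, so Appendix C applies without smoothing.

Let $\mathbb Q$ be the law under which $\Theta$ is Haar and independent of $(W_0,b)$. The DEQ law of $(W_0,b,\Theta)$ has density $p$ with respect to $\mathbb Q$. We work under $\mathbb Q$, and $\mathbb E_k$ now also conditions on $(W_0,b)$.

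For a random quantity, $o(a_n)$ means that its $L^2(\mathbb Q)$ norm is $o(a_n)$, uniformly in the indices $a,k\le N$. We write $o_P(1)$ for convergence to zero in probability. Put
$$
\rho=\sqrt{qn},\qquad y_k=\rho\theta_k,\qquad\Lambda_k=\operatorname{diag}\phi'(y_k),\qquad G=W_0^TW_0 .
$$

### E.1 First-order estimates

Define two vector fields on $\mathbb R^n$, and their Jacobians at $\theta_k$:
$$
Y_k^0(\theta)=\frac{W_0^T\Phi_k(\rho\theta)}{\rho},\quad J_k^0=G\Lambda_k;\qquad
Y_k^1(\theta)=\frac{\sigma^2\phi(\rho\theta)}{\rho},\quad J_k^1=\sigma^2\Lambda_k .
$$
Below, these fields are evaluated at $\theta_k$. For $a\ne k$ and $i\in\{0,1\}$, we have the following limits:
$$
\frac{\|\Phi_k(y_k)\|}{\rho}\to1,\qquad
\frac{\operatorname{tr}(\Lambda_aG\Lambda_k)}n\to\chi,\qquad
\frac{\operatorname{tr}[(\Lambda_a-\mu I)(\Lambda_k-\mu I)]}n\to0, \tag{E.1}
$$
$$
\tfrac1n\operatorname{tr}J_k^i\to\sigma^2\mu,\qquad\theta_a^TJ_k^i\theta_a\to\sigma^2\mu,\qquad\theta_k^TY_k^i\to\sigma^2\mu, \tag{E.2}
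$$
$$
\tfrac1n\operatorname{tr}\big((J_k^i)^2\big)+\|Y_k^i\|^2-2\sigma^4\mu^2\to\nu_i, \tag{E.3}
$$
where
$$
\nu_1=\sigma^4\big(\mathbb E\phi'^2+\mathbb E\phi^2/q-2\mu^2\big),\qquad\nu_0=\nu_1+\sigma^2+\sigma^4\mu^2 .
$$

To verify them, couple $(\sqrt n\theta_a,\sqrt n\theta_k)$ to two independent standard Gaussian vectors at distance $o(\sqrt n)$. Apply the law of large numbers and the identity $\mathbb E[z\phi(\sqrt qz)]=\sqrt q\,\mu$. The matrix $W_0$ is independent of $(\Theta,b)$. For bounded vectors $w,w'$ independent of $W_0$, the standard Gaussian matrix limits give $w^TBw'\to0$ when $B$ is any of
$$
W_0,\qquad GW_0^T,\qquad G-\sigma^2I,\qquad W_0W_0^T-\sigma^2I,\qquad G^2-2\sigma^4I.
$$
For a bounded diagonal $\Lambda$ independent of $W_0$, they give
$$
\tfrac1n\operatorname{tr}G\Lambda=\tfrac{\sigma^2}n\operatorname{tr}\Lambda+o_P(1),\qquad
\tfrac1n\operatorname{tr}\big((G\Lambda)^2\big)=\sigma^4\big[\tfrac1n\operatorname{tr}\Lambda^2+(\tfrac1n\operatorname{tr}\Lambda)^2\big]+o_P(1).
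$$
In particular, $\|Y_k^0\|^2\to(2\sigma^4\mathbb E\phi^2+\sigma^2q_0)/q=\sigma^4\mathbb E\phi^2/q+\sigma^2$. All quantities in (E.1)–(E.3) are bounded, and their laws do not depend on $(a,k)$. The limits therefore hold uniformly in $L^2$.

Next, let $B$ be any matrix depending only on $W_0$ and $(b_a,\theta_a)_{a<k}$. For fixed $w$, the function $w^T\phi(\rho\theta_k)$ is odd and $\rho\|w\|$-Lipschitz in $\theta_k$. Applying Lemma A.1 to each row, and using the covariance bound for $b_k$, we get
$$
\mathbb E\|B\phi(y_k)\|^2+\mathbb E\|B\Phi_k(y_k)\|^2\le C\,\mathbb E\|B\|_F^2 . \tag{E.4}
$$
In particular, at step $k$ we have $\|L\Phi_k(y_k)\|=o(\sqrt n)$ and $\|Y_k^i-P_{\mathcal E}Y_k^i\|=o(1)$.

The vector $u_k$ is the fixed point of the $\gamma$-contraction
$$
u\mapsto\|P_{\mathcal F}\Phi_k(u)\|\,\theta_k+L\Phi_k(u).
$$
This map moves $y_k$ by at most $\big|\|\Phi_k(y_k)\|-\rho\big|+2\|L\Phi_k(y_k)\|=o(\sqrt n)$. Hence $\|u_k-y_k\|=o(\sqrt n)$. Since $r_k=\theta_k^Tu_k$ and $r_k\beta_k=P_{\mathcal F}\Phi_k(u_k)$, it follows that
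$$
\|\beta_k-\Phi_k(y_k)/\rho\|=o(1). \tag{E.5}
$$
The Lipschitz continuity of $\phi'$ and the rank bounds in Lemmas A.3 and A.4 give
$$
\|A_{ak}-W_0\Lambda_a\|_F=o(\sqrt n)\quad(a\le k),\qquad\|\nabla\beta_k-W_0\Lambda_k\|_F=o(\sqrt n). \tag{E.6}
$$
Put $\mathsf A_k=\sum_{a<k}A_{ak}$ and $\mathsf B_k=\mathsf A_k-(k-1)\mu W_0$. From (E.1), (E.6) and (C.3), we obtain
$$
\bar s_{ak}=\chi+o(1)\quad(a<k),\qquad\|\mathsf B_k\|_F=o(N\sqrt n). \tag{E.7}
$$

### E.2 Two martingales

Define
$$
\omega_k=\frac{(k-1)\mu}{(1-\chi)n},\qquad
\eta_k^i=\operatorname{tr}J_k^i-n\,\theta_k^TY_k^i,\qquad
M^i=\sum_{k\le N}\omega_k\eta_k^i .
$$
Then $M^1=T_n$. Let $\delta_k^i=\delta(P_{\mathcal E}Y_k^i)$, computed on the unit sphere of the space $\mathcal E$ of step $k$. These are martingale differences by Lemma A.2. From the definition of $\delta$,
$$
\delta_k^i=\eta_k^i-\sum_{a\le k}\big(\theta_a^TJ_k^i\theta_a-\theta_k^TY_k^i\big).
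$$
The last sum is bounded by $CN$, and it is $o(N)$ by (E.2). Since $\sum_k|\omega_k|=O(N^2/n)$,
$$
M^i=\sum_k\omega_k\delta_k^i+o(1). \tag{E.8}
$$

We now use the equality in Lemma A.2. Removing the projections changes the traces by $O(N)$, and $\|PY_k^i\|^2=\|Y_k^i\|^2-(\theta_k^TY_k^i)^2+o(1)$. By (E.2) and (E.3),
$$
\mathbb E_k(\delta_k^i)^2=n(\nu_i+o(1)).
$$
The predictable variances therefore converge:
$$
\sum_k\omega_k^2\,\mathbb E_k(\delta_k^i)^2\to v_i:=\frac{c\,\mu^2\nu_i}{3(1-\chi)^2}. \tag{E.9}
$$
Note that $v_1=v$.

The function $\eta_k^i$ is $Cn$-Lipschitz in $\theta_k$, and $\delta_k^i=\eta_k^i+O(N)$. Lemma A.1 gives $\mathbb E_k(\delta_k^i)^4\le Cn^2$, so $\sum_k\mathbb E(\omega_k\delta_k^i)^4\le CN^5/n^2\to0$. A martingale array whose predictable variance converges to a constant, and whose summed fourth moments vanish, is asymptotically normal with that variance [14]. Thus
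$$
M^i\Rightarrow\mathcal N(0,v_i). \tag{E.10}
$$

### E.3 Expansion of the joint density

We have $\|u_k\|=\|\Phi_k(u_k)\|$, so $r_k\le\|u_k\|\le\|b_k\|/(1-\gamma)\le C\sqrt n$. By Lemma A.4(1), $u_k$ is $C\sqrt n$-Lipschitz in $\theta_k$. So are $D_k$ and $A_{kk}$, in Frobenius norm. Hence $t_{ak}$, like $s_{ak}$, is $C$-Lipschitz.

By Lemma A.1 and (C.3), the remainder in (C.4) is $O(1/n)$ in $L^2$. By (C.3) and (E.7), replacing $\bar s_{ak}$ by $\chi$ in the main term costs $o(n^{-1/2})$. Since $N^2/n=o(N/\sqrt n)$, equations (C.1) and (C.2) give
$$
\ell_k=\frac{\delta(\mathsf A_k^T\beta_k)}{(1-\chi)n}+o(N/\sqrt n).
$$

Consider the field
$$
\mathsf A_k^T\beta_k-(k-1)\mu P_{\mathcal E}Y_k^0
=\mathsf A_k^T\Big(\beta_k-\frac{\Phi_k(y_k)}\rho\Big)+P_{\mathcal E}\mathsf B_k^T\frac{\Phi_k(y_k)}\rho .
$$
We have $\|\mathsf A_k\|\le N$, and $\mathsf B_k$ does not depend on $(b_k,\theta_k)$. So this field has norm $o(N)$ by (E.4), (E.5) and (E.7). Its derivative has Frobenius norm $o(N\sqrt n)$ by (E.6) and (E.7). By Lemma A.2, its divergence is $o(N\sqrt n)$. Therefore
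$$
\ell_k=\omega_k\delta_k^0+o(N/\sqrt n). \tag{E.11}
$$
Orthogonality of martingale differences, together with (E.8), (E.9) and (E.11), gives
$$
\sum_k(\ell_k-\mathbb E_k\ell_k)=M^0+o(1),\qquad\sum_k\mathbb E_k\ell_k^2=v_0+o_P(1).
$$

It remains to compute the conditional means. By (C.1) and (C.5), $\ell_k$ differs by $O(N^2/n)$ from a centered $CN$-Lipschitz function of $\theta_k$. Lemma A.1 gives $\mathbb E_k[|\ell_k|^3e^{|\ell_k|}]\le CN^3/n^{3/2}$. Since $\pi_k$ is a density, $\mathbb E_ke^{\ell_k}=1$, and so
$$
\mathbb E_k\ell_k=-\tfrac12\mathbb E_k\ell_k^2+O(N^3/n^{3/2}).
$$
The errors sum to $O(N^4/n^{3/2})$, which tends to zero. We have proved
$$
\log p=M^0-v_0/2+o_P(1). \tag{E.12}
$$
By (E.10), $p$ converges in law to a variable of mean one. Since $p\ge0$ and $\mathbb Ep=1$, the sequence of densities $p$ is uniformly integrable.

### E.4 Averaging over the weights

We show that, given $\Theta$, the law of $M^0-M^1$ converges weakly in probability to $\mathcal N(0,v_0-v_1)$. For this purpose we may remove the conditioning on the norms of $W_0$ and the $b_k$. Those events are independent of $\Theta$ and have probability tending to one. We have
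$$
M^0-M^1=\sum_k\omega_k\operatorname{tr}\big[(G-\sigma^2I)\Lambda_k\big]
-\frac1q\sum_k\omega_k\big[y_k^TW_0^T\Phi_k(y_k)-\sigma^2y_k^T\phi(y_k)\big].
$$
The variables $G_{jj}-\sigma^2$ are independent and centered, with variance $2\sigma^4/n$. The first sum thus has conditional variance $O(N^4/n^2)$ and is negligible.

The second term splits over the $n$ rows of $(W_0,b_1,\dots,b_N)$. Given $\Theta$, it is a sum of $n$ independent copies of
$$
-\frac1q\sum_k\omega_k\big(\alpha_k\alpha_k'-\mathbb E[\alpha_k\alpha_k'\mid\Theta]\big),\qquad
\alpha_k=(W_0y_k)_1,\quad\alpha_k'=(\Phi_k(y_k))_1 .
$$
The variables $\alpha_k,\alpha_k'$ are conditionally centered and jointly Gaussian. By Wick's formula, the total conditional variance is
$$
\frac n{q^2}\sum_{a,k}\omega_a\omega_k\big[\operatorname{Cov}(\alpha_a,\alpha_k)\operatorname{Cov}(\alpha_a',\alpha_k')+\operatorname{Cov}(\alpha_a,\alpha_k')\operatorname{Cov}(\alpha_k,\alpha_a')\big].
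$$

For $a\ne k$, orthogonality gives $\operatorname{Cov}(\alpha_a,\alpha_k)=0$. Also $\operatorname{Cov}(\alpha_a,\alpha_k')=\sigma^2y_a^T\phi(y_k)/n$ has $L^2$ norm $O(n^{-1/2})$, because $\theta_a$ is uniform on the sphere of $\theta_k^\perp$ given $\theta_k$. The off-diagonal terms therefore total $O(N^4/n^2)$ in $L^1$.

For $a=k$, the bracket is $q^2(\sigma^2+\sigma^4\mu^2)+o(1)$. So the total variance tends to $v_0-v_1$ in probability. A centered Gaussian quadratic form has fourth moment at most $15$ times its squared variance. Lyapunov's theorem now proves the claim.

The density of the frame is $\bar p_n=\mathbb E[p\mid\Theta]$. For fixed $K$, the claim and (E.12) give
$$
\mathbb E[p\wedge K\mid\Theta]=h_K(T_n)+o_P(1),\qquad
h_K(x)=\mathbb E\big[e^{x+\sqrt{v_0-v_1}\,z-v_0/2}\wedge K\big].
$$
As $K\to\infty$, $h_K(x)\to e^{x-v/2}$ locally uniformly. The densities $p$ are uniformly integrable and $T_n$ is tight, so
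$$
\bar p_n=e^{T_n-v/2}+o_P(1).
$$
Removing the conditioning on the $b_k$ changes $\bar p_n$ by $o(1)$ in $L^1$, so this expansion holds for the original model. Together with (E.10), it proves the assertions under the Haar law. Le Cam's third lemma [19] gives $T_n\Rightarrow\mathcal N(v,v)$ under the DEQ law. Moreover,
$$
d_{TV}=\mathbb E(1-\bar p_n)_+\to\mathbb E\big(1-e^{\sqrt vz-v/2}\big)_+
=\mathbb P\big(|z|\le\sqrt v/2\big)=\operatorname{erf}\big(\kappa\sqrt{c/24}\big).
$$

Finally, suppose $N^3/n\to\infty$ and $\kappa>0$. For any fixed $c$, the first $\lfloor(cn)^{1/3}\rfloor$ columns of $\Theta$ form the innovation frame of the corresponding inputs. Taking a marginal cannot increase total variation, so $\liminf d_{TV}\ge\operatorname{erf}(\kappa\sqrt{c/24})$. Letting $c\to\infty$ completes the proof. ∎
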